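# Identifying the Selection Function and Principal Stratum Survival Effects without an Instrument

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a treatment on survival among patients who would respond to it depends on a selection function, which relates counterfactual response to survival under control. This function is usually fixed by the analyst and varied in a sensitivity analysis. Tan et al. (2022) showed that for a binary outcome, where it reduces to one number, it can be locally identified from a baseline covariate. We prove that the entire function is globally identified. One continuous prognostic covariate suffices if the control non-responders follow a Cox model. The covariate may act directly on response through a spline of unknown knots and degree, and the selection function need only be bounded. With logistic response models and almost any regression slopes, the monotonicity assumption can also be dropped. Finally, for selection functions with $s$ bounded derivatives, we show that the minimax error for the causal effect curve is $(\log n)^{-(s+1)}$, up to a power of $\log\log n$.

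## 1 Introduction

Neoadjuvant cancer trials record an early binary response, such as pathological complete response, and then follow patients for survival. A central question is how much the new regimen prolongs survival among the patients who would respond to it. These patients form a principal stratum (Frangakis and Rubin, 2002). They can be recognized in the treatment arm. In the control arm, some of them are mixed with patients who would respond to neither regimen.

That mixture is governed by a *selection function* $g(t)$. It is the contribution of a control survival time $t$ to the log odds that a control non-responder would have responded to treatment. Following Gilbert et al. (2003), the usual practice is to treat $g$ as a sensitivity parameter.

Tan et al. (2022), motivated by the NSABP B-40 trial, proposed to estimate it instead. They reduce survival to a binary status at three years and obtain one equation for each level of a baseline covariate. No exclusion restriction is needed. Their identification is local, and it requires a rank condition, monotonicity and a linear covariate effect. They leave continuous covariates and splines for future work.

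We ask whether the same equations determine the whole function $g$, and how accurately. With the actual survival time as outcome they become a nonlinear integral equation, so counting equations gives no guidance. We prove three results.

1. **Identification.** Under a Cox model for the control non-responders, every bounded $g$ is globally identified, jointly with an unknown spline effect of the covariate. The covariate may range over an arbitrarily short interval, and there are no exceptional values of $g$ or of the spline (Theorem 1).
2. **Optimal rate.** If $g$ has $s$ bounded derivatives on the cumulative hazard scale and the covariate effect is linear, the minimax error for the effect curve is $(\log n)^{-(s+1)+o(1)}$ (Theorem 2).
3. **Identification without monotonicity.** For almost all regression slopes, the same single covariate identifies two selection functions at once, one for each control response status. It therefore also identifies the proportion of patients who would respond only under control (Theorem 3).

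Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 contains the results. Section 5 shows by example that the main assumptions cannot simply be removed, and Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

The logistic selection model of Gilbert et al. (2003) was extended to covariates by Shepherd et al. (2006) and Jemiai et al. (2007). Shepherd et al. (2007) treat censored outcomes, and Shepherd et al. (2011) relax monotonicity. In all of these papers the analyst supplies $g$. Chen et al. (2026) give sharp sensitivity bounds, and Zhou et al. (2026) review current practice for survival outcomes.

Point identification is usually obtained from a conditional independence. Principal ignorability (Ding and Lu, 2017) takes $g$ to be constant. Instrument-type assumptions remove a covariate from one of the counterfactual models (Ding et al., 2011; Shahn and Madigan, 2025). Jiang and Ding (2021) develop both routes in general. When neither holds, they use additive or probit models with finitely many coefficients.

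Wu and Antonelli (2024) show that even simple parametric models may be only partially identified without principal ignorability. Torrini et al. (2026) identify a finite mixture by placing Cox models on latent strata, whereas our Cox model concerns an observable group. For missing data, Miao et al. (2016) obtain identification without an instrument for normal and normal mixture outcomes, with a selection term linear in the outcome. We know of no earlier result that identifies a nonparametric $g$ in the present model without an exclusion restriction, or that gives the optimal rate.

Several ideas in the proofs come from elsewhere. Analytic continuation of Laplace transforms is familiar from the theory of mixed proportional hazards begun by Elbers and Ridder (1982). Fefferman (1994) recovers sigmoidal units from their complex poles. The Borsuk–Ulam theorem is a standard tool for nonlinear widths (DeVore et al., 1989), and logarithmic rates are known in deconvolution (Carroll and Hall, 1988).

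## 3 The Principal Stratification Framework for Survival Outcomes

### 3.1 Setting

We observe $n$ independent subjects. Let $Z\in\{0,1\}$ be the assignment, with $0<\Pr(Z=1)<1$. Let $X$ be a scalar baseline covariate with a positive density on an interval. The potential response and survival time are $S(z)\in\{0,1\}$ and $T(z)\in(0,\infty]$. The assignment is independent of $X$ and the potential outcomes, and $S=S(Z)$, $T=T(Z)$.

The data are $Z$, $X$, $S$, $\min(T,T_C)$ and $I(T\le T_C)$. The censoring time $T_C$ is independent of $T$ given $(Z,X,S)$, and $\Pr(T_C>\tau\mid Z,X,S)>0$ for a fixed horizon $\tau$. The estimand is the curve
$$
\theta(t)=\Pr\{T(1)>t\mid S(1)=1\}-\Pr\{T(0)>t\mid S(1)=1\},\qquad 0\le t\le\tau .
$$
Write $q_z(x)=\Pr\{S(z)=1\mid X=x\}$, and assume $q_0<1$. Both functions are identified by randomization. A quantity is *identified* if it takes the same value in all models that satisfy the stated assumptions and have the same observed law.

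### 3.2 Modeling the Counterfactual Response

Let $\sigma(u)=1/(1+e^{-u})$. We use the model
$$
\Pr\{S(1)=1\mid S(0)=0,\ T(0)=t,\ X=x\}=\sigma\{r(x)+g(t)\},\tag{1}
$$
with both $r$ and $g$ unknown. Tan et al. (2022) take $r$ linear and $g(t)=\beta_1I(t>t_0)$. An exclusion restriction would make $r$ constant, and principal ignorability would make $g$ constant. Further covariates can be conditioned on in the identification results, and every component of the model may depend on them arbitrarily.

## 4 The Proposed Method

### 4.1 Identification Assumptions

**(A1)** Monotonicity holds: $S(0)\le S(1)$.

**(A2)** Model (1) holds. The function $g$ is bounded and measurable, and $r$ is piecewise polynomial with finitely many pieces. The bound, the knots and the degrees are unknown.

**(A3)** The control non-responders follow a Cox model,
$$
\Pr\{T(0)>t\mid S(0)=0,X=x\}=\exp\{-\Lambda(t)e^{\gamma x}\},
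$$
where $\gamma\ne0$ and $0<\Lambda(\tau)<\infty$.

The baseline $\Lambda$ is unknown. It may have jumps or be bounded, so grouped times and cure fractions are allowed. On $[0,\tau]$, (A3) concerns only observed data. Beyond $\tau$ it is unnecessary if $g$ is constant there.

### 4.2 Identification of the Selection Function and Causal Estimands

Put $\Lambda^{-1}(y)=\inf\{t:\Lambda(t)\ge y\}$ and $G=g\circ\Lambda^{-1}$. Given $S(0)=0$ and $X=x$, the time $T(0)$ has the law of $\Lambda^{-1}(Y)$, where $Y$ is exponential with rate $e^{\gamma x}$. Hence, with $v=\gamma x$,
$$
a(x):=\frac{q_1(x)-q_0(x)}{1-q_0(x)}=\int_0^\infty\sigma\{r(x)+G(y)\}\,e^{v-ye^v}\,dy .\tag{2}
$$
This is the continuous version of the equation system of Tan et al. (2022). The same integral over $(0,\Lambda(t)]$ equals $\Pr\{T(0)\le t,S(1)=1\mid S(0)=0,X=x\}$.

Write $\mathcal Lf(\zeta)=\int_0^\infty f(y)e^{-\zeta y}dy$ for the Laplace transform.

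**Lemma 1.** *Let $p,\tilde p$ be real polynomials and let $G,\tilde G$ be bounded and measurable. Suppose that*
$$
\int_0^\infty\sigma\{p(v)+G(y)\}e^{v-ye^v}dy=\int_0^\infty\sigma\{\tilde p(v)+\tilde G(y)\}e^{v-ye^v}dy
$$
*for almost all $v$ in some interval. Then, for some constant $c$, $p=\tilde p+c$ and $G=\tilde G-c$ almost everywhere.*

**Proof.** Both integrals are holomorphic near each real $v$, so they agree on all of $\mathbb R$. The logit of the left side is within $\|G\|_\infty$ of $p(v)$, and likewise on the right. Thus $p-\tilde p$ is bounded, and hence constant. Moving this constant into $\tilde G$, we may assume $p=\tilde p$.

If $p$ is constant, uniqueness of Laplace transforms gives $\sigma(p+G)=\sigma(p+\tilde G)$ almost everywhere, and we are done. Otherwise, since $\sigma(-u)=1-\sigma(u)$, we may assume that the leading coefficient of $p$ is negative.

Put $H=e^G$ and $\tilde H=e^{\tilde G}$, and let $b$ bound both. The function $\varepsilon(\zeta)=\exp\{p(\log\zeta)\}$ is holomorphic and has no zeros on $\operatorname{Re}\zeta>0$. If $\operatorname{Re}\zeta\ge R$, then $\log\zeta$ has real part at least $\log R$ and imaginary part in $(-\pi/2,\pi/2)$. We can therefore choose $R>0$ such that $b|\varepsilon(\zeta)|\le1/4$ on the whole half-plane $\operatorname{Re}\zeta\ge R$.

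Expand $\sigma(p+G)=\varepsilon H/(1+\varepsilon H)$ as a geometric series, and put $\delta_k=H^k-\tilde H^k$. After division by $\zeta\varepsilon(\zeta)$, the hypothesis becomes
$$
\mathcal L\delta_1(\zeta)=\sum_{k\ge2}(-1)^k\varepsilon(\zeta)^{k-1}\mathcal L\delta_k(\zeta).\tag{3}
$$
This holds for real $\zeta\ge R$. The series converges uniformly on $\operatorname{Re}\zeta\ge R$, so (3) holds there too.

Take $L^2$ norms along the line $\operatorname{Re}\zeta=R$. Plancherel's theorem and the bound $|\delta_k|\le kb^{k-1}|\delta_1|$ give
$$
\|e^{-Ry}\delta_1\|_2\le\sum_{k\ge2}k\,4^{-(k-1)}\|e^{-Ry}\delta_1\|_2=\tfrac79\,\|e^{-Ry}\delta_1\|_2 .
$$
The norm is finite, so $\delta_1=0$ almost everywhere. ∎

**Theorem 1.** *Under (A1)–(A3), the functions $r$ and $G$ are identified almost everywhere, up to moving a constant from one to the other. Consequently the probability in (1) is identified for almost every $(x,t)$ with $t\le\tau$, under the law of $(X,T(0))$ given $S(0)=0$. The effect $\theta(t)$ is identified for every $t\le\tau$.*

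**Proof.** The observed law determines $a$, $\gamma$ and the restriction of $\Lambda$ to $[0,\tau]$. Given two models with the same observed law, choose an interval on which both covariate effects are polynomials. Since $\gamma\neq0$, they are polynomials in $v=\gamma x$. Lemma 1 gives $G=\tilde G$ after a constant is moved. The right side of (2) is strictly increasing in $r(x)$, so $r=\tilde r$ almost everywhere on the whole covariate range.

The integral over $(0,\Lambda(t)]$ now identifies $\Pr\{T(0)\le t,S(0)=0,S(1)=1\}$. By (A1), adding the observable $\Pr\{T(0)\le t,S(0)=1\}$ gives $\Pr\{T(0)\le t,S(1)=1\}$. The other terms of $\theta(t)$ come from the treatment arm. ∎

By subtraction, the effect in the stratum $S(0)=S(1)=0$ is also identified. This is the always-infected stratum of Gilbert et al. (2003).

### 4.3 Estimation of Model Parameters and Causal Estimands

For estimation we take a linear covariate effect and a smooth $G$. Fix $B\ge2$ and an integer $s\ge1$. Let $\mathcal G_s$ consist of the functions $G$ on $[0,\infty)$ that are constant on $[B,\infty)$, such that $G,\dots,G^{(s-1)}$ are bounded by $B$ and $G^{(s-1)}$ is $B$-Lipschitz. Let $\mathcal P_s$ be the class of models that satisfy (A1)–(A3) and the following conditions.

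- $r(x)=\beta x$ and $G\in\mathcal G_s$. The numbers $|\beta|$, $|\gamma|$ and $\Lambda(\tau)$ lie in $[1/B,B]$.
- $\Pr(Z=1)=1/2$, and $X$ has a density on $[0,1]$ with values in $[1/B,B]$.
- $q_0$ is $B$-Lipschitz with values in $[1/B,1-1/B]$.
- $T_C$ is independent of all other variables, and $\Pr(T_C>\tau)\ge1/B$.

With $\rho=\beta/\gamma$, the pair $(\rho,G)$ lies in $\Theta_s=\{\rho:B^{-2}\le|\rho|\le B^2\}\times\mathcal G_s$. Define
$$
\Phi(y,v;\rho,G)=\int_0^y\sigma\{\rho v+G(u)\}e^{v-ue^v}du,\qquad A(v;\rho,G)=\Phi(\infty,v;\rho,G).
$$
Then $a(x)=A(\gamma x;\rho,G)$, and
$$
\theta(t)=\frac{\Pr\{T(0)\le t,S(0)=1\}+E[\{1-S(0)\}\Phi\{\Lambda(t),\gamma X;\rho,G\}]}{\Pr\{S(1)=1\}}-\Pr\{T(1)\le t\mid S(1)=1\}.\tag{4}
$$

Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Let $\hat a$ be the left side of (2), computed from the response proportions in each bin. Let $\hat F_0$ and $\hat F_1$ be the Kaplan–Meier survival curves of the control non-responders in the first and last bins. Put $\hat\Lambda=\min(-\log\hat F_0,B)$. Let $\hat\gamma$ be the admissible value of $\gamma$ nearest to $\log\{\log\hat F_1(\tau)/\log\hat F_0(\tau)\}$. Define
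$$
\mathcal C_n=\Big\{(\rho',G')\in\Theta_s:\ \sup_{0\le x\le 1}|A(\hat\gamma x;\rho',G')-\hat a(x)|<n^{-1/5}\Big\}.
$$
Take $(\hat\rho,\hat G)$ to be the first member of $\mathcal C_n$ in a fixed sequence that is dense in $\Theta_s$ for the supremum norm.

The estimator $\hat\theta$ substitutes these quantities in (4). The remaining terms are estimated by sample means and by the Kaplan–Meier curves of the responders in each arm. We truncate $\hat\theta$ to $[-1,1]$, and set it to zero if any step is undefined.

### 4.4 Optimal Rate for Causal Estimands

The main step is a quantitative form of Lemma 1.

**Lemma 2.** *Let $I$ be $[0,1/B]$ or $[-1/B,0]$. There are constants $C$ and $\ell_0$, depending only on $B$ and $s$, with the following property. Suppose that $(\rho,G),(\tilde\rho,\tilde G)\in\Theta_s$, that $\ell\ge\ell_0$, and that*
$$
\sup_{v\in I}|A(v;\rho,G)-A(v;\tilde\rho,\tilde G)|\le e^{-\ell}.
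$$
*Then*
$$
\sup_{0\le y\le B,\ |v|\le B}|\Phi(y,v;\rho,G)-\Phi(y,v;\tilde\rho,\tilde G)|\le C\,\frac{(\log\ell)^{2s+3}}{\ell^{\,s+1}} .
$$

**Theorem 2.** *There are constants $c,C>0$, depending only on $B$ and $s$, such that for all large $n$,*
$$
\frac{c}{(\log n)^{s+1}}\le\inf_{\bar\theta}\sup_{\mathcal P_s}E\sup_{t\le\tau}|\bar\theta(t)-\theta(t)|\le\sup_{\mathcal P_s}E\sup_{t\le\tau}|\hat\theta(t)-\theta(t)|\le C\,\frac{(\log\log n)^{2s+3}}{(\log n)^{s+1}} .
$$
*The infimum is over all estimators. The lower bound holds even if there is no censoring and $\beta,\gamma,\Lambda,q_0$ are known.*

Lemma 2 is proved in Appendix A, and Theorem 2 in Appendix B.

The proof also gives a confidence band. Take the envelope of the plug-in curves over all of $\mathcal C_n$, and widen it by $n^{-1/5}$. With probability at least $1-C/n$, uniformly over $\mathcal P_s$, this band contains $\theta$ and has width at most of the order of the upper bound. It is a sensitivity analysis whose range is chosen by the data and shrinks to a point.

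### 4.5 Extension to Non-monotone Response

Without (A1), each control response status has its own selection function, and $q_1$ is a single mixture of the two. We also allow each selection function to be random, which represents unmeasured heterogeneity. For $j=0,1$, assume
$$
\begin{aligned}
q_0(x)&=\sigma(\alpha_0+\alpha x),\\
\Pr\{T(0)>t\mid S(0)=j,X=x\}&=\exp\{-\Lambda_j(t)e^{\gamma_jx}\}\qquad(t\le\tau),\\
\Pr\{S(1)=1\mid S(0)=j,T(0)=t,X=x\}&=\int\sigma(\beta_jx+c)\,\Pi_j(dc\mid t).
\end{aligned}\tag{5}
$$
Here $0<\Lambda_j(\tau)<\infty$. The unknown probability kernels $\Pi_j$ are supported in a bounded interval and do not vary with $t$ for $t>\tau$. A point mass at $g_j(t)$ gives a model of the form (1).

**Theorem 3.** *Assume (5). Suppose that the true $\alpha,\beta_0,\beta_1,\gamma_0,\gamma_1$ are linearly independent over $\mathbb Q$, or that $\gamma_0=\gamma_1$ and $\alpha,\beta_0,\beta_1,\gamma_0$ are. Then $\beta_j$ and $\Pi_j(\cdot\mid t)$ are identified among all models of the form (5), for almost every $t$ under the law of $T(0)$ given $S(0)=j$. Hence the proportions of all four principal strata are identified, and so is $\theta(t)$ for $t\le\tau$.*

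The condition excludes only a countable union of hyperplanes, and it is not imposed on competing models. The proof is in Appendix C.

### 4.6 Extension to Generalized Linear Models

The argument of Lemma 1 also applies outside survival analysis.

**Proposition 1.** *Replace $T$ by an uncensored real outcome $Y$. Assume (A1) and model (1), with $r$ linear and $g$ bounded and measurable. Suppose that the law of $Y(0)$ given $S(0)=0$ and $X=x$ is proportional to $e^{\gamma xy}\nu(dy)$, where $\gamma\neq0$ and $\{\eta:\int e^{\eta y}\nu(dy)<\infty\}$ is unbounded. Then $r(x)+g(y)$ is identified for $\nu$-almost every $y$.*

**Proof.** After replacing $y$ by $-y$ if necessary, the law is proportional to $e^{-\zeta y}\nu(dy)$ with $\zeta=\pm\gamma x$, and it is defined on a half-line $\zeta>\zeta_0$. Absorb the intercept into $g$ and write $r=\rho\zeta$.

As in Lemma 1, analyticity on the half-line and boundedness of $g$ identify $\rho$. The case $\rho=0$ follows from uniqueness of Laplace transforms, and otherwise we may assume $\rho<0$.

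For two candidates $g,\tilde g$, let $m_k$ be the signed measure $(e^{kg}-e^{k\tilde g})\nu$ translated to the right by $(k-1)|\rho|$. In the norm $\|m\|=\int e^{-Ry}|m|(dy)$, we have $\|m_k\|\le k4^{-(k-1)}\|m_1\|$ for every large $R$. The geometric expansion shows that $\sum_{k\ge1}(-1)^km_k$ has zero Laplace transform at all large arguments, so it is the zero measure. Thus $\|m_1\|\le\frac79\|m_1\|$, and $g=\tilde g$ almost everywhere. ∎

This covers normal, logistic and Poisson regression in the control arm. For a binary outcome with a logistic control model and a continuous prognostic covariate, it makes the identification in Tan et al. (2022) global and removes their rank condition.

## 5 Examples of Non-identification

We take $\Lambda(t)=t$ throughout this section.

**Unrestricted covariate effect.** For any bounded $g$, equation (2) can be solved for $r(x)$ at each $x$. Some restriction on $r$ is therefore necessary. This is why Theorem 1 is consistent with the treatment of $g$ as a sensitivity parameter in Jemiai et al. (2007).

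**Non-prognostic covariate.** If $\gamma=0$, then (2) depends on $g$ only through the distribution of $g\{T(0)\}$. The increasing and decreasing rearrangements of a nonconstant $g$ give the same data and different effects.

**Unbounded selection function.** Let $\gamma=1$, and compare
$$
r(x)=-x,\quad g(t)=0\qquad\text{with}\qquad r(x)=0,\quad g(t)=\log(e^t-1).
$$
Both give $a(x)=1/(1+e^x)$. The first satisfies principal ignorability. In the second, the response probability $1-e^{-t}$ rises from zero to one with survival time, and $\theta(t)$ is strictly smaller for all $t>0$.

**Rationally dependent slopes in Theorem 3.** Take $\beta_0=\gamma_0=1$ and $\Lambda_0(t)=t$. Let $\phi\ge0$ be a small, smooth, nonzero function with compact support in $(0,\tau)$. Put $(d_1,d_2,d_3)=(1,-2,1)$, and let $\Pi_0(\cdot\mid t)$ give mass $\frac13+d_k\{\phi'(t)+k\phi(t)\}$ to $-\log k$, for $k=1,2,3$. These masses sum to one.

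With $\zeta=e^x$, integration by parts shows that the terms involving $\phi$ change $\Pr\{T(0)\le t,S(1)=1\mid S(0)=0,X=x\}$ by
$$
\frac{2\zeta^2\phi(t)e^{-\zeta t}}{(\zeta+1)(\zeta+2)(\zeta+3)} .
$$
This vanishes for $t\ge\tau$. Thus $q_1$ is unchanged, while $\theta(t)$ changes wherever $\phi(t)>0$.

## 6 Discussion and Future Work

The covariate equations of Tan et al. (2022) contain enough information to determine an entire selection function, and for almost all slopes they determine two. Theorem 2 shows how slowly that information accumulates. Even with a correct linear logit and a known control arm, no finite degree of smoothness permits a polynomial rate. A narrow interval that is valid over such a class cannot be expected from a trial of ordinary size, so precise estimates will usually rest on further assumptions about $g$.

The results have limits. They need a continuous covariate and a model for the control arm, neither of which Tan et al. require. They use the logistic form and the absence of an interaction between $x$ and $t$. The bounds in Theorem 2 differ by a power of $\log\log n$, and the estimator was designed for the proof rather than for computation. Rates for spline covariate effects and for model (5) remain open. It is also open whether Theorem 3 needs its arithmetic condition when the kernels $\Pi_j$ are point masses and the slopes are nondegenerate.

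## Appendix A. Proof of the Stability Bound

Constants $c,C>0$ depend only on $B$ and $s$, and $\ell$ is large. We use the two-constants theorem (Ransford, 1995, Section 4.3). If $f$ is holomorphic with $|f|\le M_0$ on a domain, and its boundary values on a set $E$ are at most $m_0$ in modulus, then $|f(z)|\le m_0^{\omega}M_0^{1-\omega}$. Here $\omega$ is the harmonic measure of $E$ at $z$.

Put $D(v)=A(v;\rho,G)-A(v;\tilde\rho,\tilde G)$ and $v_0=B^2(B+1)$. Integration by parts gives
$$
A(v;\rho,G)=\sigma\{\rho v+G(0)\}+\int_0^B\sigma'\{\rho v+G(y)\}G'(y)e^{-ye^v}dy.\tag{6}
$$
On $\Omega=\{|\operatorname{Im}v|<B^{-2}\}\cup\{\operatorname{Re}v>v_0\}$, the argument $u=\rho v+G(y)$ satisfies $|\operatorname{Im}u|<1$ or $|\operatorname{Re}u|>1$. There $\sigma$ and $\sigma'$ are bounded. So $D$ is holomorphic on $\Omega$, with
$$
|D(v)|\le C\exp(B|e^v|),\qquad\text{and}\qquad|D(v)|\le C\ \text{ if }\operatorname{Re}e^v\ge0 .
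$$
Fix a constant $R\ge e^{v_0+1}$, depending only on $B$, large enough for (11) below.

**Step 1: $D$ is small on a long vertical segment.** Let $U$ be the closed disc with center $v_0+1$ and radius $1/(2B^2)$. Apply the two-constants theorem to the rectangle $\{-2<\operatorname{Re}v<v_0+2,\ |\operatorname{Im}v|<B^{-2}\}$ slit along $I$. This gives $\log|D|\le-c\ell$ on $U$.

Let $M=c_1\ell/(\log\ell)^2$, with $c_1$ small, and let $W=\log(2M)+1-v_0\le\log\ell$. On the strip $V=\{v_0<\operatorname{Re}v<v_0+W\}$ we have $\log|D|\le CM$. At $v=v_0+x+i\eta$, the Green function of $V$ with pole at $v_0+1$ is
$$
\Gamma_V(v)=\frac12\log\left[1+\frac{2\sin(\pi x/W)\sin(\pi/W)}{\cosh(\pi\eta/W)-\cos\{\pi(x-1)/W\}}\right].
$$
On $\partial U$ it is at most $C$, by comparison with the half-plane $\operatorname{Re}v>v_0$. For $1\le x\le W-1$ and $|\eta|\le\pi/2$, it is at least $c/W^2$.

The maximum principle for subharmonic functions bounded above gives $\log|D|\le CM-c\ell\,\Gamma_V$ on $V\setminus U$. In the stated range of $x$ and $\eta$, including points of $U$, it follows that $\log|D|\le CM-c\ell/W^2$. This is at most $-M$ if $c_1$ is small. Hence
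$$
|D(\log\zeta)|\le e^{-M}\qquad\text{for }\zeta=R+i\xi,\ |\xi|\le M.\tag{7}
$$

**Step 2: the slopes are close.** Let $k_0=\lceil sB^2\rceil$ and $N=c_2M^2/\log M$. The function $D(\log\zeta)$ is bounded by $C$ on $\operatorname{Re}\zeta\ge R$. At a real point $\zeta\in[N,4^{k_0s}N]$, the segment in (7) has harmonic measure
$$
\frac2\pi\arctan\frac{M}{\zeta-R}\ge\frac{cM}{N}.
$$
For $c_2$ small, the two-constants theorem gives
$$
|D(\log\zeta)|\le Ce^{-cM^2/N}\le CN^{-B^2-s},\qquad N\le\zeta\le4^{k_0s}N.\tag{8}
$$

Now $A(\log N;\rho,G)$ is near 0 if $\rho<0$ and near 1 if $\rho>0$. So $\rho$ and $\tilde\rho$ have the same sign. Negating both pairs, or interchanging them, does not affect the lemma. We may therefore assume $\tilde\rho\le\rho<0$.

With $H=e^G$, for $\operatorname{Re}\zeta\ge R$,
$$
A(\log\zeta;\rho,G)=\sum_{k\ge1}(-1)^{k-1}\zeta^{k\rho+1}\mathcal L(H^k)(\zeta).\tag{9}
$$
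For real $\zeta$, the terms with $k>k_0$ sum to $O(\zeta^{\rho-s})$. Integrating each other term by parts $s$ times gives
$$
A(\log\zeta;\rho,G)=\sum_{k=1}^{k_0}\sum_{j=0}^{s-1}(-1)^{k-1}(H^k)^{(j)}(0)\,\zeta^{k\rho-j}+O(\zeta^{\rho-s}).
$$
The same expansion holds for $(\tilde\rho,\tilde G)$, and its remainder is also $O(\zeta^{\rho-s})$.

Thus, up to that remainder, $D(\log\zeta)$ equals $H(0)\zeta^\rho$ plus $2k_0s-1$ other power terms. One of these has exponent $\tilde\rho$, and the rest have exponents at most $\rho-B^{-2}$. Let $(Ef)(\zeta)=f(2\zeta)$, and apply the operator $\prod_d(E-2^d)$, where $d$ runs over these other exponents. It annihilates the other terms and multiplies $\zeta^\rho$ by at least $c(\rho-\tilde\rho)$. Evaluating at $\zeta=N$, and using (8) and $H(0)\ge e^{-B}$, we obtain
$$
0\le\rho-\tilde\rho\le CN^{-s}.\tag{10}
$$

**Step 3: low frequencies of the selection function.** Put $\bar D(v)=A(v;\rho,G)-A(v;\rho,\tilde G)$. Differentiate (6) with respect to the slope. For $\rho'\in[\tilde\rho,\rho]$ and $\operatorname{Re}\zeta=R$, this gives
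$$
|\partial_{\rho'}A(\log\zeta;\rho',\tilde G)|\le C|\zeta|^{\rho}\log|\zeta| .
$$
By (7) and (10), $|\zeta^{-\rho}\bar D(\log\zeta)|\le CN^{-s}\log|\zeta|$ on the segment in (7).

Let $\tilde H=e^{\tilde G}$, and define
$$
f_k(y)=I(y>0)\,e^{-Ry}\int_0^y(H^k-\tilde H^k)(u)\,du,\qquad\mu=\|f_1\|_\infty .
$$
We have $H^k-\tilde H^k=h_k(H-\tilde H)$ with $h_k=\sum_{j<k}H^j\tilde H^{k-1-j}$. Both $h_k$ and $h_k'$ are bounded by $C^k$. One integration by parts gives $\|f_k\|_\infty\le C_0^k\mu$, where $C_0$ depends on $B$ but not on $R\ge1$.

For $k\ge2$, put $d_k=(k-1)|\rho|$ and $\kappa_k(y)=I(y>0)e^{-Ry}y^{d_k-1}/\Gamma(d_k)$. This kernel has $L^1$ norm $R^{-d_k}$ and Fourier transform $(R+i\xi)^{-d_k}$. By (9), the function
$$
\psi=f_1+\sum_{k\ge2}(-1)^{k-1}\kappa_k*f_k
$$
has Fourier transform $\zeta^{-\rho-2}\bar D(\log\zeta)$, where $\zeta=R+i\xi$.

Fix a Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Put $K_M(y)=MK(My)$. Our requirement on $R$ is
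$$
\|K\|_1\sum_{k\ge2}C_0^kR^{-(k-1)/B^2}\le\frac14.\tag{11}
$$
The series for $\psi$ then converges in $L^1$ and $L^\infty$. Fourier inversion gives
$$
\|K_M*\psi\|_\infty\le CN^{-s}\int_{\mathbb R}\frac{\log|R+i\xi|}{|R+i\xi|^2}\,d\xi\le CN^{-s}.
$$
By (11), therefore,
$$
\|K_M*f_1\|_\infty\le CN^{-s}+\mu/4.\tag{12}
$$

**Step 4: high frequencies.** On $(0,\infty)$ we have $\|f_1^{(s+1)}\|_\infty\le C$. The Landau–Kolmogorov inequality on a half-line states that
$$
\|f^{(j)}\|_\infty\le C\|f\|_\infty^{1-j/(s+1)}\|f^{(s+1)}\|_\infty^{j/(s+1)}.
$$
Hence $|f_1^{(j)}(0+)|\le C\mu^{1-j/(s+1)}$ for $1\le j\le s$.

The function $f_1(y)-\sum_{j=1}^sf_1^{(j)}(0+)y_+^j/j!$ has a $C$-Lipschitz derivative of order $s$ on all of $\mathbb R$. Since $K_M$ reproduces polynomials, convolution with $K_M$ changes this function by at most $CM^{-s-1}$. By scaling, it changes $y_+^j$ by at most $CM^{-j}$. Young's inequality now gives
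$$
\|f_1-K_M*f_1\|_\infty\le C\sum_{j=1}^{s+1}M^{-j}\mu^{1-j/(s+1)}\le\mu/4+CM^{-s-1}.
$$
Together with (10) and (12), this yields
$$
\mu+|\rho-\tilde\rho|\le C(N^{-s}+M^{-s-1})\le CM^{-s-1}\log M\le C\frac{(\log\ell)^{2s+3}}{\ell^{\,s+1}}.
$$

Finally, $\Phi(y,v;\rho,G)-\Phi(y,v;\rho,\tilde G)=\int_0^y(H-\tilde H)(u)\,w(u)\,du$, where
$$
w(u)=\frac{e^{\rho v}\,e^{v-ue^v}}{\{1+e^{\rho v}H(u)\}\{1+e^{\rho v}\tilde H(u)\}} .
$$
For $u\le B$ and $|v|\le B$, both $w$ and $w'$ are bounded by $C$. Integration by parts bounds the difference by $C\mu$. Replacing $\rho$ by $\tilde\rho$ adds at most $C|\rho-\tilde\rho|$. This proves Lemma 2. ∎

## Appendix B. Proof of the Minimax Bounds

**Upper bound.** We use the inequality of Bitouzé et al. (1999). Let $\hat F$ be the Kaplan–Meier estimator of a survival function $F$ from $m$ independently censored observations. Then, for an absolute constant $C$ and all $\lambda>0$,
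$$
\Pr\Big[\sqrt m\,\sup_t\Pr(T_C>t)\,|\hat F(t)-F(t)|>\lambda\Big]\le2.5\,e^{-2\lambda^2+C\lambda}.
$$

With probability at least $1-C/n$, every subgroup used in Section 4.3 contains at least $cn^{2/3}$ subjects. The functions $q_0$, $q_1$ and the survival function in (A3) are uniformly Lipschitz in $x$. Binning therefore causes a bias of at most $Cn^{-1/3}$. Also, $1-q_0$ and $\Pr\{S(1)=1\}$ are bounded away from zero, and the survival probability at $\tau$ in (A3) is bounded away from zero and one.

The displayed inequality, Hoeffding's inequality and a union bound give an event of probability at least $1-C/n$ on which the following errors are at most $Cn^{-1/4}$:

- the uniform errors of $\hat a$, $\hat\gamma$, $\hat\Lambda$ and the estimated probabilities in (4);
- the error of the control-arm mean of $(1-S)\Phi(y,\gamma X;\rho,G)$ at the true parameters, uniformly in $y\le B$.

The second bound uses a grid of $n$ values of $y$ and the Lipschitz continuity of $\Phi$.

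On this event, for large $n$, the true $(\rho,G)$ belongs to $\mathcal C_n$, because $A$ is uniformly Lipschitz on $|v|\le B$. The set $\mathcal C_n$ is open, so $(\hat\rho,\hat G)$ is defined. For every member of $\mathcal C_n$, the function $A$ is within $2n^{-1/5}$ of the true one between $0$ and $\hat\gamma$. That interval contains $[0,1/B]$ or $[-1/B,0]$.

Apply Lemma 2 with $e^{-\ell}=2n^{-1/5}$ and substitute in (4), using that $\Phi$ is Lipschitz in $(y,v)$. This gives the claimed error on the event, simultaneously for all members of $\mathcal C_n$. The complement contributes at most $C/n$ to the risk. The plug-in curve at the true $(\rho,G)$ has error at most $Cn^{-1/4}$ on the event, which proves the statement about the band.

**Lower bound.** Let $X$ be uniform, $q_0=1/2$, $\beta=\gamma=1$ and $\Lambda(t)=t/\tau$, with no censoring. Let $T(1)$ have a fixed law and be independent of everything else. The observed law then depends on $G$ only through $q_1=(1+a)/2$.

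Fix a smooth, nonzero $\phi\ge0$ with compact support in $(0,1)$, whose derivatives of orders $0,\dots,s$ are bounded by one. Let $m=\lceil2\log_2n\rceil$. For $b\in[-1,1]^m$, define
$$
G_b(y)=m^{-s}\sum_{j=1}^mb_j\phi(my-j+1)\in\mathcal G_s,\qquad D_b(x)=A(x;1,G_b)-A(x;1,G_{-b}).
$$
By (6), $D_b$ is holomorphic and bounded by $C$ on $|x-1/2|\le1$. Its first $m-1$ Taylor coefficients at $1/2$ form a continuous odd map from $\{\|b\|_\infty=1\}$ to $\mathbb R^{m-1}$. By the Borsuk–Ulam theorem, this map vanishes at some $b$.

For that $b$, the Schwarz lemma gives $\sup_{[0,1]}|D_b|\le C2^{-m}\le Cn^{-2}$. The laws of the full sample under $G_b$ and $G_{-b}$ are therefore within $C/n$ in total variation.

Choose $j$ with $|b_j|=1$. On $[(j-1)/m,j/m]$, the difference $G_b-G_{-b}$ has one sign, and its integral has modulus $2m^{-s-1}\int\phi$. Both $\sigma'$ and $e^{x-ye^x}$ are bounded below on the relevant compact sets. Hence
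$$
\int_0^1\{\Phi(y,x;1,G_b)-\Phi(y,x;1,G_{-b})\}\,dx
$$
changes by at least $cm^{-s-1}$ across this interval. Its modulus is at least half that amount at one endpoint.

The denominators in (4) differ by at most $Cn^{-2}$, and the remaining terms coincide. The two effect curves thus differ by at least $cm^{-s-1}$ at some $t\le\tau$. By the two-point testing bound, every estimator has risk at least $cm^{-s-1}(1-C/n)$ under one of the two models. This proves Theorem 2. ∎

## Appendix C. Proof of Identification without Monotonicity

The control arm identifies $\alpha_0,\alpha,\gamma_j$ and the restriction of $\Lambda_j$ to $[0,\tau]$. Put $L_j=\Lambda_j(\tau)$. We mark a competing model with the same observed law by tildes.

**Step 1: representation.** On the set $[0,L_j]\cup\{*\}$, where $*$ stands for survival beyond $\tau$, define
$$
k_j(y,\zeta)=\zeta e^{-\zeta y},\qquad k_j(*,\zeta)=e^{-\zeta L_j}.
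$$
For a finite signed measure $m$ on this set, $\zeta\mapsto\int k_j(y,\zeta)m(dy)$ is entire and determines $m$. Its value at zero is $m(\{*\})$, and the rest of $m$ follows from uniqueness of Laplace transforms.

Give $y$ Lebesgue measure on $[0,L_j]$ and a unit mass at $*$. Given $y$, let $c$ have law $\Pi_j$ at the corresponding survival time, and put $p=-c/\beta_j$. This defines a finite, positive, nonzero measure $\mu_j(dy,dp)$ with bounded support. Then
$$
(1+e^{\alpha_0+\alpha x})\,q_1(x)=\sum_{j=0}^1e^{j(\alpha_0+\alpha x)}\int\sigma\{\beta_j(x-p)\}\,k_j(y,e^{\gamma_jx})\,\mu_j(dy,dp).\tag{13}
$$
The competitor has the same representation, except that a term with $\tilde\beta_j=0$ is simply an entire function of $x$.

**Step 2: residues.** Let $\mathcal H(\beta)=\{(2m+1)\pi/\beta:m\in\mathbb Z\}$ for $\beta\neq0$, and let $\mathcal H(0)=\emptyset$. The function $\sigma\{\beta(x-p)\}$ has its poles at $x=p+ih$, $h\in\mathcal H(\beta)$, each with residue $1/\beta$.

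For some $b>0$, both representations are holomorphic off the segments $[-b,b]+ih$. Here $h$ runs over the union of the four sets $\mathcal H(\beta_j)$ and $\mathcal H(\tilde\beta_j)$. The complement of these segments is open and connected and contains $\mathbb R$, so the two representations agree on it.

Let $\lambda$ be the sum of the $p$-marginals of the measures in both models. Disintegrate $\mu_j(dy,dp)=m_{j,p}(dy)\lambda(dp)$, and define
$$
F_{j,p}(h)=\frac{e^{j\{\alpha_0+\alpha(p+ih)\}}}{\beta_j}\int k_j\{y,e^{\gamma_j(p+ih)}\}\,m_{j,p}(dy).
$$
Define $\tilde F_{j,p}$ in the same way, and as zero if $\tilde\beta_j=0$.

Multiply both representations by a polynomial, and integrate around a rectangle that encloses exactly one segment. Apply Fubini's theorem and the residue theorem. Polynomials are dense in the continuous functions on the segment, and there are countably many segments. It follows that, for $\lambda$-almost every $p$ and all real $h$,
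$$
\sum_{j=0}^1F_{j,p}(h)\,I\{h\in\mathcal H(\beta_j)\}=\sum_{j=0}^1\tilde F_{j,p}(h)\,I\{h\in\mathcal H(\tilde\beta_j)\}.\tag{14}
$$

**Step 3: separating frequencies.** Expanding the entire function of Step 1 gives an absolutely convergent series
$$
F_{j,p}(h)=\sum_{l\ge0}c_{j,p,l}\,e^{i(j\alpha+l\gamma_j)h}.
$$
Its coefficients determine $m_{j,p}/\beta_j$. The function $\tilde F_{j,p}$ has the same frequencies.

Call an infinite arithmetic progression *admissible* if its step is a nonzero rational multiple of $\pi/\beta_0$ or of $\pi/\beta_1$. By hypothesis, the frequencies $j\alpha+l\gamma_j$ for distinct pairs $(j,l)$ are distinct modulo $\mathbb Q\beta_0$, and also modulo $\mathbb Q\beta_1$. The corresponding exponentials are therefore orthonormal under averaging along any admissible progression. On such a progression:

(a) If $F_{j,p}=0$, then $m_{j,p}=0$. The same holds for $\tilde F_{j,p}$ when $\tilde\beta_j\ne0$.

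(b) If $F_{j,p}=\tilde F_{1-j,p}$, then $m_{j,p}=0$.

(c) If $F_{j,p}=\tilde F_{j,p}$ and $\tilde\beta_j\neq0$, then $m_{j,p}/\beta_j=\tilde m_{j,p}/\tilde\beta_j$.

**Step 4: matching the models.** Fix $j$, and restrict (14) to $h\in\mathbb Q\pi/\beta_j$. Since $\beta_0/\beta_1$ is irrational, only term $j$ appears on the left. By (a) and $\mu_j\ne0$, some $\tilde\beta_{j'}$ must be a nonzero rational multiple of $\beta_j$. This holds for both values of $j$, so $j'$ is unique for each.

The sets $\mathcal H(\beta_j)$ and $\mathcal H(\tilde\beta_{j'})$ have a common period. If they differed, one would contain an admissible progression disjoint from the other. Then (a) would give $\mu_j=0$ or $\tilde\mu_{j'}=0$, which is impossible. Hence the sets are equal, and $\tilde\beta_{j'}=\pm\beta_j$.

Now (b) forces $j'=j$, and (c) gives $\mu_j/\beta_j=\tilde\mu_j/\tilde\beta_j$. Both measures are positive and nonzero, so $\tilde\beta_j=\beta_j$ and $\tilde\mu_j=\mu_j$.

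This identifies the kernels $\Pi_j$ almost everywhere. Together with the control arm, they determine the four stratum proportions and $\Pr\{T(0)\le t,S(1)=1\}$ for $t\le\tau$, and hence $\theta(t)$. This proves Theorem 3. ∎
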